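# Minimax-Optimal Delay in an OFDM Downlink with Stationary Traffic and Arbitrarily Correlated Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay-optimality results for multi-channel downlinks usually depend on a model of the channel memory. We allow any channel process that is independent of the traffic, any stationary traffic of finite mean, and any number of users and sub-carriers. Suppose that a clairvoyant scheduler could deliver some nominal traffic within $T$ slots. A causal scheduler is offered a fraction $\rho\le1$ of that traffic, with deadline $JT$.

For ON/OFF channels, we determine exactly the smallest per-packet violation probability that can be guaranteed over all such systems, for every $\rho$ and every integer $J\ge1$. It is given by Erlang's M/D/1 formula and is attained by a greedy index policy that uses no statistics. For $\rho<1$ it decays in $J$ at the rate $\theta>0$ that solves $\rho(e^\theta-1)=\theta$. Plain greedy oldest-first scheduling attains at least half of this rate. For multi-rate channels with divisible data and time-shared sub-carriers, the same formula holds for constant-rate traffic. For general stationary traffic and unrestricted link rates, the optimal worst-case rate drops to exactly $\rho-1-\log\rho$.

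## I. Introduction

In the downlink of an OFDM cell, a base station keeps one queue per user and decides in each time-slot which user each sub-carrier will serve. It sees which links are usable now, but not which will be usable later. Fading, blockage and interference make the links dependent across time, frequency and users, in ways that are seldom known. We determine how much delay this ignorance of the future can cause.

Sharp delay results for this system concern particular channel models. Sharma and Lin [2] and Ji et al. [3] study how fast the probability of a large delay decays as the number of users and channels grows. For i.i.d. ON/OFF links, *oldest packets first* (OPF) policies maximize this rate [3]. The greedy policy D-SSG loses at most one slot in the delay threshold [4]. Qian, Ji, Srinivasan and Shroff [1] ask for simple index policies with good delay when the channel has memory. They treat independent alternating renewal links. Their optimality statement requires non-negative correlation and geometric OFF periods, and they leave multi-rate channels open.

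Other work dispenses with a channel model. Andrews and Zhang [5] study stability under adversarial channels. Neely [6], [7] bounds backlog, delay and utility loss on arbitrary sample paths, relative to a scheduler with finite lookahead. These bounds contain constants that depend on the size of the system, and they do not identify the best achievable delay distribution. This leaves the following question: *what is the best delay guarantee that holds for every channel correlation, and does an index policy attain it?*

We measure a channel by what a clairvoyant scheduler could do with it. Suppose that a stationary nominal traffic, independent of the channel, could be delivered within $T$ slots. We offer a fraction $\rho$ of it and allow $JT$ slots. Our contributions are as follows.

1. **ON/OFF channels.** The smallest violation probability that a causal policy can guarantee is exactly
$$L(J)=1-\frac1\rho\Big(1-\frac1{R(J)}\Big),\qquad R(y)=\sum_{k=0}^{\lfloor y\rfloor}\frac{(\rho(k-y))^k}{k!}\,e^{\rho(y-k)}.\tag{1}$$
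It is attained by serving packets greedily by the index $\lfloor\text{age}/T\rfloor+U$, where each packet draws $U$ uniformly from $[0,1)$ once. The result includes $\rho=1$, where the values for $J=1,2,3$ are about $0.368$, $0.214$ and $0.150$.

2. **Plain oldest-first scheduling.** On ON/OFF channels with $\rho<1$, D-SSG attains at least half of the optimal decay rate without knowing $T$. On every such channel, its mean sojourn time is at most $(1-\sqrt\rho)^{-2}$ times that of a clairvoyant scheduler carrying the nominal traffic.

3. **Multi-rate channels with divisible data and time sharing.** For constant-rate traffic the optimal guarantee is again $L(J)$. For general stationary traffic we determine it within a factor $J$, which gives its exact decay rate. As $\rho\to1$, this rate is about $(1-\rho)^2/2$, against $2(1-\rho)$ for ON/OFF channels.

Our criterion differs from that of [1]. The guarantees hold for every finite system, and optimality is in the worst case over systems. We do not compute the many-channel rate-function of a given channel law.

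Several ideas come from online matching. The value $1/e$ at $\rho=J=1$, the random ranks and the triangular graph used in our converses are due to Karp, Vazirani and Vazirani [8]. Our insertion argument follows the analysis of their algorithm in [9]. The weight function in Section V-A generalizes that of Mehta et al. [10]. The Gamma law in Section V-B appears in Kapralov's analysis of repeated passes over a fixed graph [11]. Counting by levels, as in Section IV-C, is familiar from greedy load balancing [12], and the finite-dam law in Appendix A is classical [13]. What we add is a recursion between successive deadlines, obtained from delayed copies of the traffic, and channels on which the resulting bounds are tight.

Section II gives the model. Section III proves the ON/OFF converse, and Section IV analyzes the ON/OFF policies. Section V treats multi-rate channels. Section VI combines the bounds, and Section VII concludes.

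## II. System Model

There are $n$ queues (users) and $m$ servers (sub-carriers). The system starts empty and runs in slots $0,\dots,H-1$. The integers $n$, $m$ and $H$ are arbitrary. A *cell* is a pair consisting of a server and a slot. Data that arrives in slot $a$ can be served from slot $a$ onward and has age $t-a$ in slot $t$.

### A. Arrival Process

**Assumption 1.** The *nominal traffic* $A(t)=(A_1(t),\dots,A_n(t))$, $t\in\mathbb Z$, is a stationary nonnegative process with $\Lambda=\mathbb E\sum_iA_i(0)\in(0,\infty)$.

Arrivals may be unbounded and may be correlated across time and users. The scheduler receives the *offered traffic*, which is a fraction $\rho\in(0,1]$ of the nominal traffic in the sense given below.

### B. Stochastic Connectivity

Let $C_{ij}(t)$ be the capacity of the link between queue $i$ and server $j$ in slot $t$.

**Assumption 2.** The array $C$ is independent of the nominal and offered traffic.

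Nothing else is assumed about $C$. In particular, it may be any deterministic sequence. We consider two service models.

* **ON/OFF model.** Traffic consists of whole packets, and $C_{ij}(t)\in\{0,1\}$. A cell carries at most one packet, from a queue connected to it. Each nominal packet is offered independently with probability $\rho$. For Bernoulli or Poisson arrivals, this multiplies the arrival rates by $\rho$.
* **Multi-rate model.** Data is divisible, and $C_{ij}(t)\in[0,\infty)$. A cell may give time fractions $x_i$ with $\sum_ix_i\le1$ to the queues, and then sends up to $x_iC_{ij}(t)$ from queue $i$. The offered traffic is $\rho A(t)$.

Data within a queue may be served in any order.

### C. Problem Formulation

Let $x\ge1$ be an integer. Data that arrives in slot $a$ *misses deadline $x$* if $0\le a\le H-x$ and it is not served in slots $a,\dots,a+x-1$. The violation probability of a policy is
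$$V(x)=\frac{\mathbb E[\text{amount of offered data that misses deadline }x]}{\rho\Lambda H}.$$
Let $\delta(x)$ be the minimum of the same quantity for the nominal traffic ($\rho=1$), over all schedules chosen with full knowledge of the future. By convention all data misses deadline $0$, so $V(0)=\delta(0)=1$.

A *causal* policy does not see future channel states. It may randomize and may know all the distributions. For an integer $J\ge1$, define
$$v(J)=\sup\ \inf_{\text{causal policies}}V(JT),\qquad I=\lim_{J\to\infty}\frac{-1}{J}\log v(J).$$
The supremum is over all $T$ and all systems with $\delta(T)=0$. We call $I$ the *rate-function*. We use the subscript "on" for the ON/OFF model and "mr" for the multi-rate model. The subscript "cr" denotes the multi-rate model restricted to constant-rate traffic, $A_i(t)\equiv\lambda_i$.

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1)$. Put
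$$R(y)=\sum_{k\ge0}\rho^k\,\mathbb P(U_1+\dots+U_k\le y).$$
Thus $R$ is nondecreasing and vanishes for $y<0$. For $y\ge0$ the $k$th term is at most $y^k/k!$, so the series converges. Conditioning on $U_1$ gives, for $y\ge0$,
$$R(y)=1+\rho\int_{y-1}^yR,\qquad R'(y)=\rho\big(R(y)-R(y-1)\big)\quad\text{a.e.}\tag{2}$$
Solving (2) on successive unit intervals gives the expression in (1). For $\rho<1$, $(1-\rho)R$ is Erlang's waiting-time distribution for the M/D/1 queue.

## III. An Upper Bound on the Rate-function

We first bound the violation probability of every causal policy from below.

**Theorem 1.** *For every $\rho\in(0,1]$ and $J\ge1$, we have $v_{\rm on}(J)\ge L(J)$ and $v_{\rm cr}(J)\ge L(J)$.*

The proof compares each user with a finite dam. Given $\xi_1,\xi_2,\dots\ge0$, set $\hat X_0=\hat Y_0=0$ and
$$\hat X_f=\min\{\hat X_{f-1}+\rho,\ \hat Y_{f-1}+J\rho\},\qquad \hat Y_f=\min\{\hat Y_{f-1}+\xi_f,\ \hat X_f\}.\tag{3}$$

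**Lemma 1.** *If the $\xi_f$ are independent exponential variables of mean one, then $\mathbb E\hat Y_h\le h\rho(1-L(J))$ for every $h$.*

The proof is in Appendix A.

*Proof of Theorem 1.* The argument applies to both service models. Fix positive integers $h$, $r$ and $M>(J+1)r$, and put $T=M+r$ and $H=hM$. Divide time into frames $1,\dots,h$ of $M$ slots each. The last $r$ slots of a frame form its *opening*, and we call them *steps* $1,\dots,r$.

***The system.*** There are $n=r^h$ users, each with one nominal unit of traffic per slot. A uniformly random bijection assigns them the labels $\sigma\in\{1,\dots,r\}^h$. All links are OFF outside the openings.

There are $Mr^{h-1}$ servers. In opening $f$, each prefix $\alpha$ of length $f-1$ has its own pool of $Mr^{h-f}$ of them. In step $s$, this pool is connected exactly to the users whose label begins with $\alpha$ and satisfies $\sigma_f\ge s$.

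***The clairvoyant schedule.*** In step $s$ of opening $f$, divide each pool among its $r^{h-f}$ users with $\sigma_f=s$. Each receives $M$ servers and sends its arrivals from slots $(f-1)M-r+1,\dots,fM-r$. All of this data has age below $T$. Hence $\delta(T)=0$.

***Service under a causal policy.*** By step $s$ of opening $f$, the channel has revealed only the first $f-1$ symbols of each user's label and the value of $\min\{\sigma_f,s\}$. Condition on this information, on the traffic and on the policy's randomness. The labels are then uniformly permuted among the $(r-s+1)r^{h-f}$ users connected to any one pool.

Fix a label $\sigma$. In this step its holder receives expected service at most $M/(r-s+1)$ if $\sigma_f\ge s$, and no service otherwise. Over the whole opening it receives expected service at most $M\xi(\sigma_f)$, where
$$\xi(s)=\sum_{u=1}^s\frac1{r-u+1}.\tag{4}$$

***Comparison with the dam.*** Call data *ordinary* if it arrives in the first $M-(J+1)r$ slots of its frame. Ordinary data from frame $f$ can meet deadline $JT$ only in openings $f,\dots,f+J-1$.

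Consider the ordinary data of the holder of $\sigma$ that is served at an age below $JT$. Let $MX_f$ be the expected amount of it that arrives in frames $1,\dots,f$. Let $MY_f$ be the expected amount of it that is served in openings $1,\dots,f$. The traffic is independent of the labels, so
$$X_f\le X_{f-1}+\rho,\qquad X_f\le Y_{f-1}+J\rho,\qquad Y_f\le Y_{f-1}+\xi(\sigma_f),\qquad Y_f\le X_f.$$
The second inequality holds because the part that arrived in frames up to $f-J$ has been served by opening $f-1$. By induction, $X_f\le\hat X_f$ and $Y_f\le\hat Y_f$, where (3) is driven by $\xi_f=\xi(\sigma_f)$.

The expected offered amount in slots $0,\dots,H-JT$ is at least $\rho n(H-JT)$. Subtract the data that is not ordinary and the ordinary data served on time. This gives
$$V(JT)\ge1-\frac{JT}{hM}-\frac{(J+1)r}{M}-\frac{\mathbb E_\sigma\hat Y_h}{\rho h},$$
where $\sigma$ is uniform.

***Limits.*** For $0<u<1$, we have $\xi(\lceil ru\rceil)\to-\log(1-u)$ as $r\to\infty$. The variables $\xi(\sigma_f)$ therefore converge in law to independent exponentials of mean one. The quantity $\hat Y_h$ is a bounded continuous function of them. Let $M\to\infty$ and then $r\to\infty$. Lemma 1 gives $v(J)\ge L(J)-J/h$. Finally let $h\to\infty$. ∎

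The proof remains valid for policies that know all future arrivals. The loss is caused by the unknown future of the channel alone.

## IV. Achievable Rate-function of Oldest-First Policies

**Definition 1 (Ranked OPF).** A packet is in *stage* $k$ while its age lies in $[kT,(k+1)T)$. On arrival it draws an independent uniform *rank* $U\in[0,1)$, and its *index* in stage $k$ is $k+U$. It is *eligible* in stages $0,\dots,J-1$. In each slot the servers act in a fixed order. Each takes the eligible waiting packet of largest index among the queues connected to it.

The policy uses only $T$ and $J$, and it computes no matching. A server that finds no eligible packet may send an expired one. This does not affect the eligible packets, so we ignore it.

### A. Properties of Greedy and Clairvoyant Schedules

The first lemma holds in both service models. It says that the channel could also carry any delayed copy of the traffic.

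**Lemma 2.** *For all integers $\Delta\ge0$ and $x\ge1$, there is a non-causal schedule of the nominal data with arrival slots $0\le a\le H-\Delta-x$ such that:*

* *data from slot $a$ is served only in slots $[a+\Delta,a+\Delta+x)$;*
* *the expected amount left unserved is at most $\Lambda H\delta(x)$.*

*Proof.* By Assumptions 1 and 2, the pair $(A(\cdot-\Delta),C)$ has the same law as $(A,C)$. Take an optimal clairvoyant schedule with deadline $x$ for the former pair. Keep only its on-time service of the stated data. ∎

Call an ON/OFF policy *greedy* if the servers, in a fixed order, each take the connected eligible packet of highest priority. Eligibility and priorities may change with time, but they may not depend on which other packets are present.

**Lemma 3.** *Fix the channel, the packets and their priorities. Compare the runs of a greedy policy with and without a packet $p$.*

*(a) Until $p$ is served, the two runs make the same choices.*

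*(b) A cell that is used in the run without $p$ carries a packet of at least the same priority in the run with $p$.*

*Proof.* A packet that is not chosen affects no choice, which proves (a).

For (b), process the cells in order. We claim that the waiting set without $p$ is always contained in the waiting set with $p$. Arrivals and expirations preserve this inclusion. Suppose that a cell takes packet $q$ in the larger system. If $q$ is waiting in the smaller system, it has the highest priority there too and is also taken. Otherwise, removing $q$ from the larger set does not affect the inclusion. This proves the claim. Each cell therefore chooses from a superset in the larger system. ∎

The last lemma solves the inequality that our analysis will produce. Define
$$\psi(y)=R(J)-R(J-y),\qquad0\le y\le J.\tag{5}$$
This function is absolutely continuous and strictly increasing, and $\psi(0)=0$.

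**Lemma 4.** *Let $g:[-1,J)\to[0,1]$ be measurable, with $g=1$ on $[-1,0)$. Let $\delta\ge0$, and put*
$$\ell=\int_{J-1}^Jg,\qquad e(y)=\delta+\rho\Big(\int_{y-1}^yg-\ell\Big)-g(y).$$
*If $\int_0^Je(y)\psi'(y)\,dy\ge0$, then $1-\ell\ge(1-\delta)(1-L(J))$.*

The proof is in Appendix B.

### B. Analysis of Ranked OPF

**Theorem 2.** *In every ON/OFF system satisfying Assumptions 1 and 2, and for all $\rho\in(0,1]$ and $T,J\ge1$, Ranked OPF achieves*
$$1-V(JT)\ \ge\ (1-L(J))(1-\delta(T)).\tag{6}$$

*Proof.* Give every nominal packet a rank and a coin that decides whether it is offered. Write $y=k+u$, where $0\le k<J$ is an integer and $0\le u<1$.

Let $B_y$ be the set of nominal packets $p$ that would miss deadline $(k+1)T$ if $p$ were offered with rank $u$, with all other coins and ranks unchanged. Put $g(y)=\mathbb E|B_y|/(\Lambda H)$, and put $g=1$ on $[-1,0)$.

Membership of $p$ in $B_y$ does not depend on the coin or rank of $p$. Hence, for every interval $S\subseteq[0,1)$,
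$$\mathbb E\,\#\{\text{offered packets with rank in }S\text{ that miss deadline }(k+1)T\}=\rho\Lambda H\int_Sg(k+u)\,du.\tag{7}$$
This also holds for $k=-1$. In particular, $V(JT)=\ell:=\int_{J-1}^Jg$.

Let $N(y)$ be the number of cells that carry a packet of index at least $y$ in the actual run. We bound its mean from both sides.

***Upper bound.*** Consider the offered packets that either have rank at least $u$ and miss deadline $kT$, or have rank below $u$ and miss deadline $(k+1)T$. They include every packet counted by $N(y)$. They also include every packet that misses deadline $JT$, and no such packet is counted by $N(y)$. By (7),
$$\mathbb EN(y)\le\rho\Lambda H\Big(\int_{y-1}^yg-\ell\Big).\tag{8}$$

***Lower bound.*** Take the schedule of Lemma 2 with $\Delta=kT$ and $x=T$. Suppose that it assigns $p\in B_y$ to cell $c$. Then $c$ is connected to the queue of $p$ and lies in stage $k$ of $p$.

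In the run where $p$ is offered with rank $u$, cell $c$ passes over $p$. It therefore carries a packet of index at least $y$. By Lemma 3(a), the same is true in the run without $p$. The actual run is either the run without $p$, or that run with $p$ added at its actual rank. By Lemma 3(b), cell $c$ is counted by $N(y)$.

Distinct packets are assigned to distinct cells. Therefore
$$\mathbb EN(y)\ge\Lambda H\big(g(y)-\delta(T)\big).\tag{9}$$

Together, (8) and (9) give $e(y)\ge0$ on $[0,J)$, with $\delta=\delta(T)$. Lemma 4 proves (6). ∎

### C. Analysis of Plain Oldest-First Scheduling

D-SSG [4] is the greedy policy in which every packet is eligible and older packets have higher priority. Ties are broken by queue number and then by position in the queue. It has no parameters.

The mean sojourn time is $d=\sum_{x\ge0}V(x)$. This is one plus the mean waiting time, with waiting counted up to the horizon. Let $d^*$ be the smallest mean sojourn time of the nominal traffic under a clairvoyant schedule. Then $d^*\ge\sum_{x\ge0}\delta(x)$.

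**Theorem 3.** *In every ON/OFF system satisfying Assumptions 1 and 2, with $\rho<1$, D-SSG achieves*
$$V(\Delta+x)\le\rho V(\Delta)+\delta(x)\qquad\text{for all integers }\Delta,x\ge0.\tag{10}$$
*Consequently,*
$$V(JT)\le\rho^J+\frac{\delta(T)}{1-\rho}\quad\text{for all }J,T\ge1,\qquad\text{and}\qquad d\le\frac{d^*}{(1-\sqrt\rho)^2}.$$

*Proof.* The case $x=0$ is trivial. For $x\ge1$, let $B$ be the set of nominal packets that would miss deadline $\Delta+x$ if offered, with all other coins unchanged. As in (7), $\mathbb E|B|=\Lambda HV(\Delta+x)$.

Suppose that the schedule of Lemma 2 assigns $p\in B$ to cell $c$. By Lemma 3(a), in the actual run $c$ carries a packet at least as old as $p$. That packet has age at least $\Delta$, so it misses deadline $\Delta$. The expected number of offered packets that miss deadline $\Delta$ is $\rho\Lambda HV(\Delta)$. Distinct packets of $B$ have distinct cells, and the expected number without a cell is at most $\Lambda H\delta(x)$. This proves (10). Iterating it with $x=T$ gives the first consequence.

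For the second, extend $V$ and $\delta$ to real arguments by rounding down. Since $V$ is nonincreasing, (10) remains true. Put $x=\gamma\Delta$ with $\gamma>0$, and integrate over $\Delta\ge0$:
$$\frac d{1+\gamma}\le\rho d+\frac{d^*}\gamma.$$
The quantity $d$ is finite because the horizon is finite. Taking $1+\gamma=\rho^{-1/2}$ completes the proof. ∎

## V. Multi-rate Channels

A *batch* $(i,a)$ is the data that arrives at queue $i$ in slot $a$. Its nominal size is $w=A_i(a)$ and its offered size is $\rho w$. Empty batches are ignored. Stages are defined as in Definition 1.

In both policies below, the servers act one after another. Each chooses time fractions to maximize a sum of rewards, one for each batch. Every reward is a nondecreasing, concave, continuously differentiable function of the amount sent, and it vanishes at zero.

**Lemma 5.** *Suppose that server $j$ allocates a total time $\tau$ optimally in slot $t$. Suppose also that a participating batch of queue $i$ is left unfinished, with marginal reward $\mu$ per unit of data. Then the total reward is at least $\tau C_{ij}(t)\mu$.*

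*Proof.* Let the total reward be $W$. Multiply all time fractions by $1-\eta$. By concavity, this loses at most $\eta W$. Giving time $\eta\tau$ to the unfinished batch then gains at least $\eta\tau C_{ij}(t)\mu-o(\eta)$. Optimality gives the claim as $\eta\to0$. ∎

### A. Constant-rate Traffic

Spread each offered batch uniformly over the ranks $[0,1]$, and send its highest ranks first. If a fraction $u>0$ of a batch remains in stage $k<J$, its next unit has index $k+u$. A unit of index $y$ earns the reward $\psi(y)$ from (5). Thus each server follows the largest value of
$$C_{ij}(t)\,\psi(k+u).$$

**Theorem 4.** *In the multi-rate model with $A_i(t)\equiv\lambda_i$, this policy satisfies (6) on every channel, for all $\rho\in(0,1]$ and $T,J\ge1$.*

*Proof.* Let $\Lambda Hg(k+u)$ be the expected total nominal size of the batches with $0\le a\le H-(k+1)T$ that have more than a fraction $u$ left after stage $k$. Put $g=1$ on $[-1,0)$. Let $N(y)$ be the amount of data sent with index at least $y$.

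Equation (7) holds with amounts in place of packet counts. Hence $V(JT)=\ell$, and (8) holds as well. The total reward over the horizon is $\int_0^JN(y)\psi'(y)\,dy$.

Take an optimal clairvoyant schedule with deadline $T$. For $0\le a\le H-T$, let $s_{i,a}$ be the amount of nominal batch $(i,a)$ that it sends in the window $[a,a+T)$. This window is stage $k$ of offered batch $(i,a-kT)$, for each $k<J$ with $kT\le a$. Let $y_{i,a}$ be the largest index of the data of these batches that remains after the last slot of the window. Set it to zero if none remains.

By Lemma 5, each cell $(j,t)$ in the window earns at least $C_{ij}(t)\psi(y_{i,a})$. Weight these inequalities by the clairvoyant time fractions and add them. This gives
$$\int_0^JN(y)\psi'(y)\,dy\ \ge\ \sum_{i,a}s_{i,a}\psi(y_{i,a})=\int_0^J\sum_{i,a}s_{i,a}\mathbf 1\{y_{i,a}>y\}\,\psi'(y)\,dy.$$

If batch $(i,a')$ is counted in $g(k+u)$, then $y_{i,a'+kT}>k+u$. Batches $(i,a')$ and $(i,a'+kT)$ have the same nominal size. The expected inner sum is therefore at least $\Lambda H(g(y)-\delta(T))$. Combining this with (8) gives $\int_0^Je\psi'\ge0$, and Lemma 4 applies. ∎

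**Remark 1.** If all capacities are $0$ or $1$, this policy satisfies (6) for every stationary traffic. Suppose that a batch is counted in $g(k+u)$. Every cell connected to it during stage $k$ is then filled with data of index at least $k+u$. Lemma 2 gives (9), and Lemma 4 applies. The deterioration proved next therefore requires both multi-rate links and variable traffic.

### B. General Stationary Traffic

Let $\Gamma_k$ be a sum of $k$ independent exponential variables of mean one, with $\Gamma_0=0$. Define
$$G(J)=\mathbb E\Big(1-\frac{\Gamma_J}{\rho J}\Big)^+,\qquad\Phi_k(q)=\mathbb E(q-\Gamma_{J-k})^+\quad(0\le k\le J).$$
For $k<J$, the function $\Phi_k$ is convex, and $\Phi_k'(q)=\mathbb P(\Gamma_{J-k}\le q)$. For every real $x$, we have $\mathbb E(x-\Gamma_1)^++\mathbb P(\Gamma_1\le x)=x^+$. Conditioning on the other $J-k-1$ summands gives
$$\Phi_k+\Phi_k'=\Phi_{k+1}.\tag{11}$$

The *state* $q$ of a batch is $\rho J$ times its unsent fraction. Our policy divides each cell into $J$ equal parts, numbered $0,\dots,J-1$. Part $k$ serves only batches in stage $k$, and it maximizes the decrease of $\sum w\Phi_k(q)$ over them. Thus it follows the largest value of $C_{ij}(t)\Phi_k'(q)$.

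**Theorem 5.** *In every multi-rate system satisfying Assumptions 1 and 2, this policy achieves $V(JT)\le G(J)+\delta(T)/\rho$.*

*Proof.* Let $\mathcal B_k$ be the set of batches in the horizon with $a\le H-kT$. Let $q_k$ be the state of such a batch after $k$ stages. Put
$$D_k=\frac1{\Lambda H}\,\mathbb E\sum_{\mathcal B_k}w\Phi_k(q_k).$$
Then $D_0=\rho JG(J)$ and $D_J=\rho JV(JT)$.

Let $W_k$ be the total reward earned by part $k$ of all cells. Since $\Phi_k\ge0$,
$$W_k\le\sum_{\mathcal B_k}w\Phi_k(q_k)-\sum_{\mathcal B_{k+1}}w\Phi_k(q_{k+1}).$$

Sending one unit of data lowers $q$ by $J/w$, so the marginal reward is $J\Phi_k'(q)$. Consider a batch of queue $i$ in $\mathcal B_{k+1}$, and a cell $(j,t)$ in its stage $k$. By Lemma 5 and the monotonicity of $\Phi_k'$, part $k$ of that cell earns at least $C_{ij}(t)\Phi_k'(q_{k+1})$. This also holds for a finished batch, since $\Phi_k'(0)=0$.

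Weight these inequalities by the time fractions of the schedule in Lemma 2, with $\Delta=kT$ and $x=T$. As $\Phi_k'\le1$, we obtain
$$\mathbb EW_k\ge\mathbb E\sum_{\mathcal B_{k+1}}w\Phi_k'(q_{k+1})-\Lambda H\delta(T).$$
The two bounds and (11) give $D_{k+1}\le D_k+\delta(T)$. Sum over $k$ and divide by $\rho J$. ∎

Reserving a fixed share for each stage may look wasteful. In the worst case, however, no policy does exponentially better.

**Theorem 6.** *For every $\rho\in(0,1]$ and $J\ge1$, we have $v_{\rm mr}(J)\ge G(J)/J$.*

*Proof.* Use the frames, openings and parameters of Section III, with $r>1/\rho$ and $h>J$. Call a label $\sigma\in\{1,\dots,r\}^J$ *poor* if $\sum_k\xi(\sigma_k)<\rho J$. The label $(1,\dots,1)$ is poor.

Let $\nu$ be the uniform law on the poor labels. It is invariant under permutations of the coordinates, so $p_s=\nu(\sigma_k\ge s)$ does not depend on $k$. For a prefix $\alpha$ of length $k-1$, put
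$$\nu(\alpha,s)=\nu(\sigma\text{ begins with }\alpha\text{ and }\sigma_k\ge s).$$

***The system.*** There are two servers and $J$ classes of $r^J$ users. At the start of every frame $f\equiv c\pmod J$, including frames $f\le0$, class $c$ receives its labels through a fresh uniformly random bijection.

In step $s$ of the $k$th opening after this relabeling, a user with $\sigma_k<s$ is disconnected. A user with $\sigma_k\ge s$ and prefix $\alpha$ is connected to exactly one server:

* to server 1 with capacity $r^{J-k}p_s/\nu(\alpha,s)$, if $\nu(\alpha,s)>0$;
* to server 2 with capacity $r^J$, otherwise.

All capacities are zero outside the openings.

Let $\phi$ be uniform on $\{0,\dots,JM-1\}$ and independent of the labels. Each user of class $c$ receives one nominal unit in every slot congruent to $\phi+(c-1)M$ modulo $JM$. This traffic is stationary. It consists of one *burst* of size $r^J$ every $M$ slots.

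***The clairvoyant schedule.*** Opening $f$ serves the burst that arrives in slots $(f-1)M-r+1,\dots,fM-r$. Suppose that this is the $k$th opening after the relabeling of its class. Step $s$ serves the users with $\sigma_k=s$, of whom there are $r^{J-k}$ for each prefix. A prefix on server 1 needs time $\nu(\alpha,s)/p_s$, and these times sum to at most one. Server 2 can carry all the rest. Hence $\delta(T)=0$.

***Service under a causal policy.*** Condition on a value $\phi<M-(J+1)r$. The burst of frame $f$ then goes to the class that has just been relabeled. It can meet deadline $JT$ only in openings $f,\dots,f+J-1$, during which its labels are fixed.

Consider step $s$ of the $k$th of these openings. By the symmetry used in Theorem 1, the holders of all labels with prefix $\alpha$ and $\sigma_k\ge s$ receive the same expected amount $z(\alpha)$. There are $(r-s+1)r^{J-k}$ such labels. Let $\tau$ be the expected time that server 1 gives to this burst in this step. The choice of capacities gives
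$$\sum_\alpha\nu(\alpha,s)z(\alpha)=\frac{p_s}{r-s+1}\,\tau.$$
The left side is the expected service in this step, averaged over the poor labels.

In any slot, the times $\tau$ of the different bursts sum to at most one. Summed over all bursts, the service averaged over the poor labels is therefore at most
$$h\sum_{s=1}^r\frac{p_s}{r-s+1}=h\,\mathbb E_\nu\,\xi(\sigma_1)=h\,\mathbb E_\nu\Big[\frac1J\sum_k\xi(\sigma_k)\Big].$$

The first $h-J$ bursts have their deadlines within the horizon, and each of their users needs $\rho$ units. Multiply the resulting shortfall by the number of poor labels, and divide by $\rho\Lambda H=\rho hr^J$. Including the probability of the condition on $\phi$, we get
$$V(JT)\ge\frac{M-(J+1)r}{JM}\left[\mathbb E_\sigma\Big(1-\frac{\sum_k\xi(\sigma_k)}{\rho J}\Big)^+-\frac Jh\right],$$
where $\sigma$ is uniform on all labels. Let $M\to\infty$, then $r\to\infty$, then $h\to\infty$. The right side tends to $G(J)/J$. ∎

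## VI. The Relationship Between the Bounds

For $\rho<1$, let $\theta$ be the unique positive solution of $\rho(e^\theta-1)=\theta$.

**Theorem 7.** *In the models of Section II, for every $\rho\in(0,1]$ and every integer $J\ge1$,*
$$v_{\rm on}(J)=v_{\rm cr}(J)=L(J),\qquad\frac{G(J)}J\le v_{\rm mr}(J)\le G(J).$$
*If $\rho=1$, then $1/(2J+2)\le L(J)\le1/(2J)$. If $\rho<1$, then*
$$I_{\rm on}=I_{\rm cr}=\theta,\qquad I_{\rm mr}=\rho-1-\log\rho,$$
*and $I_{\rm mr}<\log(1/\rho)\le\theta\le2\log(1/\rho)$.*

*Proof.* The first display combines Theorems 1, 2, 4, 5 and 6.

Suppose that $\rho=1$. Then $R(J)$ is the expected number of uniform variables needed for their sum to exceed $J$. Wald's identity gives $J\le R(J)/2\le J+1$, and $L(J)=1/R(J)$.

Now suppose that $\rho<1$, and let $F=1-(1-\rho)R$. By (2), the bounded function $F$ satisfies
$$F(y)=\rho\int_{y-1}^yF\qquad(y\ge0).$$
So does $e^{-\theta y}$. If a bounded solution $\varphi$ of this equation is nonpositive on $[-1,0)$, then $\sup\varphi^+\le\rho\sup\varphi^+$, so $\varphi\le0$ on $[-1,\infty)$. On $[-1,0)$ we have $F=1$, and hence
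$$e^{-\theta(y+1)}\le F(y)\le e^{-\theta y}.$$
These inequalities therefore hold for all $y\ge0$. Since $L(J)=F(J)/(\rho R(J))$ and $1\le R(J)\le1/(1-\rho)$, the decay rate of $L$ is $\theta$.

For $0<\rho'<\rho$,
$$(1-\rho'/\rho)\,\mathbb P(\Gamma_J\le\rho'J)\le G(J)\le\mathbb P(\Gamma_J\le\rho J).$$
Cramér's theorem states that $-J^{-1}\log\mathbb P(\Gamma_J\le xJ)\to x-1-\log x$ for $0<x<1$. Letting $\rho'\uparrow\rho$ gives $I_{\rm mr}$, which is smaller than $\log(1/\rho)$.

Finally, $1/\rho=\int_0^1e^{\theta u}\,du$ lies between $e^{\theta/2}$ and $e^\theta$. ∎

By Theorem 3, D-SSG guarantees the rate $\log(1/\rho)$ on ON/OFF channels, which is at least half of the optimum. The table evaluates the three rates.

| $\rho$ | Optimal ON/OFF rate $\theta$ | D-SSG guarantee $\log(1/\rho)$ | Optimal multi-rate rate $I_{\rm mr}$ |
|---|---|---|---|
| 0.5 | 1.256 | 0.693 | 0.193 |
| 0.8 | 0.431 | 0.223 | 0.023 |
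| 0.9 | 0.207 | 0.105 | 0.005 |

## VII. Conclusion

For stationary traffic that is independent of the channel, we have found the best worst-case delay guarantee relative to a clairvoyant scheduler, with no assumption on channel correlation. On ON/OFF channels it is the explicit quantity $L(J)$, and a greedy index policy attains it. With divisible data and time sharing, multi-rate channels admit the same guarantee for constant-rate traffic. They have a strictly smaller rate-function for general stationary traffic.

Our hardest systems have many users, and those of Theorem 6 use widely differing link rates. The optimal guarantee remains open for a fixed number of users, for a fixed finite set of rates, and for multi-rate sub-carriers that cannot be time-shared. We also have not determined the best constant in the mean-delay bound of Theorem 3.

## Appendix A: Proof of Lemma 1

Put $Z_f=(\hat X_f-\hat Y_f)/\rho$ and $K_f=\min\{Z_{f-1}+1,J\}$. By (3),
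$$Z_f=(K_f-\xi_f/\rho)^+,\qquad\hat Y_f-\hat Y_{f-1}=\min\{\xi_f,\rho K_f\}.$$
Both expressions are nondecreasing in $Z_{f-1}$. We can therefore bound $\mathbb E\hat Y_h$ from above by replacing $Z_0=0$ with an independent variable whose distribution function is $R(y)/R(J)$ on $[0,J]$.

This law is stationary. Indeed, (2) gives
$$\frac d{dx}\big(e^{-\rho x}R(x)\big)=-\rho e^{-\rho x}R(x-1)\qquad\text{for a.e. }x>0.$$
Hence, for $0\le y\le J$,
$$\mathbb P(Z_1\le y)=\int_y^J\rho e^{-\rho(x-y)}\frac{R(x-1)}{R(J)}\,dx+e^{-\rho(J-y)}=\frac{R(y)}{R(J)}.$$
Under this law, each increment has mean
$$\mathbb E\min\{\xi_f,\rho K_f\}=\mathbb E\big[1-e^{-\rho K_f}\big]=1-\mathbb P(Z_f=0)=1-\frac1{R(J)}=\rho(1-L(J)).$$
Summing over $f$ proves the lemma. ∎

## Appendix B: Proof of Lemma 4

Put $\bar g=1-g$ and $\kappa=1-\delta-\rho(1-\ell)$. Then $\bar g=0$ on $[-1,0)$, and
$$e(y)=\bar g(y)-\rho\int_{y-1}^y\bar g-\kappa.$$
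By (2) and (5), $\psi'(x)=\rho\big(R(J-x)-R(J-x-1)\big)$ almost everywhere. Since $R(0)=1$ and $R$ vanishes on the negative axis, for almost every $x\in(0,J)$ we have
$$\psi'(x)-\rho\big[\psi(\min\{x+1,J\})-\psi(x)\big]=\rho\,\mathbf 1\{x>J-1\}.$$
Changing the order of integration now gives
$$0\le\int_0^Je\psi'=\rho\int_{J-1}^J\bar g-\kappa\,\psi(J)=\rho(1-\ell)-\kappa\big(R(J)-1\big).$$
Substituting for $\kappa$ yields
$$\rho(1-\ell)R(J)\ge(1-\delta)\big(R(J)-1\big).$$
By (1), this is the claim. ∎

## References

[1] Z. Qian, B. Ji, K. Srinivasan and N. B. Shroff, "Achieving delay rate-function optimality in OFDM downlink with time-correlated channels," arXiv:1601.06241, 2016.

[2] M. Sharma and X. Lin, "OFDM downlink scheduling for delay-optimality: Many-channel many-source asymptotics with general arrival processes," *Proc. ITA*, 2011.

[3] B. Ji, G. R. Gupta, X. Lin and N. B. Shroff, "Low-complexity scheduling policies for achieving throughput and asymptotic delay optimality in multi-channel wireless networks," *IEEE/ACM Trans. Networking*, 2014; arXiv:1301.3598.

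[4] B. Ji, G. R. Gupta, M. Sharma, X. Lin and N. B. Shroff, "Achieving optimal throughput and near-optimal asymptotic delay performance in multi-channel wireless networks with low complexity: A practical greedy scheduling policy," *IEEE/ACM Trans. Networking*, 2015; arXiv:1212.1638.

[5] M. Andrews and L. Zhang, "Scheduling over a time-varying user-dependent channel with applications to high-speed wireless data," *J. ACM*, 2005.

[6] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," *Proc. IEEE CDC*, 2010.

[7] M. J. Neely, "Opportunistic scheduling with worst case delay guarantees in single and multi-hop networks," *Proc. IEEE INFOCOM*, 2011.

[8] R. M. Karp, U. V. Vazirani and V. V. Vazirani, "An optimal algorithm for on-line bipartite matching," *Proc. STOC*, 1990.

[9] B. Birnbaum and C. Mathieu, "On-line bipartite matching made simple," *ACM SIGACT News*, 2008.

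[10] A. Mehta, A. Saberi, U. Vazirani and V. Vazirani, "AdWords and generalized online matching," *J. ACM*, 2007.

[11] M. Kapralov, "Better bounds for matchings in the streaming model," *Proc. SODA*, 2013; arXiv:1206.2269.

[12] Y. Azar, J. Naor and R. Rom, "The competitiveness of on-line assignments," *J. Algorithms*, 1995.

[13] L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes*, Wiley, 1967.
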